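\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,geometry,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\cN}{\mathcal N}
\newcommand{\cD}{\mathcal D}
\newcommand{\cP}{\mathcal P}
\newcommand{\cL}{\mathcal L}
\newcommand{\dto}{\xrightarrow{d}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Leb}{Leb}

\title{Central Limit Theory for Stochastic Approximation and AdamW\\
without Convergence of the Iterates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gao and Tan recently based rank allocation in low-rank adaptation (LoRA) on a central limit theorem for stochastic approximation and AdamW. Their theorem assumes that the iterates converge to an equilibrium with a Hurwitz Jacobian. For smooth sampling models with a random initial state, we replace this equilibrium by an arbitrary hyperbolic basic set and find the fluctuations for all step sizes $\gamma_0t^{-\kappa}$, $1/2<\kappa<1$. There are three regimes. At a sink the classical theorem holds. On a limit cycle the Polyak--Ruppert average oscillates at order $t^{\kappa-1}$, while a tapered average is asymptotically normal at rate $\sqrt t$. On a strange attractor the average is asymptotically normal at the slower rate $t^{(1-\kappa)/2}$, with a variance determined by the mean field alone. The main tool is a shadowing theorem: square-summable smooth perturbations of a hyperbolic flow are shadowed through a map that preserves absolute continuity. We show that both new regimes occur for AdamW on LoRA problems with a quadratic population loss. Finally, we construct one statistic for component scores that has the same Student limit in all three regimes.
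\end{abstract}

\section{Introduction}

LoRA \cite{hu} fine-tunes a model by adding a few rank-one matrices to its weights. Gao and Tan \cite{gt} decide which of these components to keep by testing a score that is averaged along the training trajectory. The test rests on their central limit theorem: if the optimizer state $z_t$ converges almost surely to a zero $z^\star$ of the mean field $F$, and $J=DF(z^\star)$ is Hurwitz, then
\begin{equation}\label{eq:gt}
\gamma_t^{-1/2}(z_t-z^\star)\dto\cN(0,\Sigma),\qquad
\sqrt t\,(\bar z_t-z^\star)\dto\cN(0,J^{-1}QJ^{-\top}).
\end{equation}
Here $\bar z_t$ is the running average, $Q$ is the noise covariance, and $J\Sigma+\Sigma J^\top+Q=0$.

For AdamW \cite{lh}, convergence is a real restriction. Its mean field is not a gradient, and Wang and Ning \cite{wn} have exhibited a bounded nonconvergent trajectory of continuous-time AdamW. An averaged score can have a limit even when the iterates have none. We ask what replaces \eqref{eq:gt} in that case, and whether a valid test is still available.

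\subsection{Overview: Three Regimes of Fluctuation}

Suppose that $z_t$ approaches a hyperbolic attractor $\Lambda$ with physical measure $\mu_\Lambda$. Let $h$ be a smooth function, such as a score. We determine the error with which averages of $h(z_i)$, $i\le t$, estimate $\mu_\Lambda(h)$.
\begin{center}
\begin{tabular}{lll}
\hline
Attractor & Polyak--Ruppert average & Tapered average\\\hline
sink & $t^{-1/2}$, Gaussian & $t^{-1/2}$, Gaussian\\
limit cycle & $t^{-(1-\kappa)}$, oscillating & $t^{-1/2}$, Gaussian\\
strange attractor & $t^{-(1-\kappa)/2}$, Gaussian & $t^{-(1-\kappa)/2}$, Gaussian\\\hline
\end{tabular}
\end{center}
The last row is the hardest. The iterates are shadowed by an orbit of the mean flow, and typical orbits obey a central limit theorem. However, a shadowing orbit need not be typical. We prove that its initial point has a density. The errors committed per unit of flow time are summable only for $\kappa>2/3$, so a termwise bound on Jacobians does not reach the value $\kappa=0.51$ used in \cite{gt}. We show that the increments of the log-Jacobian are, up to second order, almost orthogonal divergences. This makes $\sum_t\gamma_t^2<\infty$ sufficient.

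\subsection{Related Literature and Contributions}

The averaged limit in \eqref{eq:gt} goes back to Ruppert and to Polyak and Juditsky \cite{pj}; see \cite{fort} for versions on the event of convergence. Central limit theorems for Adam are proved in \cite{bb,dj,ah}, and Dereich and Kassing \cite{dk} allow a manifold of minimizers. All of these concern iterates that converge to a point. In the absence of convergence, Bena\"im \cite{b96,b99} describes the limit sets and gives shadowing results under rate conditions, and unstable periodic orbits are excluded in \cite{bh}.

For hyperbolic flows without noise, the central limit theorem and invariance principle are due to Ratner \cite{ratner} and Denker and Philipp \cite{dp}. The closest work to our shadowing argument is that of Castro, Rodrigues and Varandas \cite{crv}. They transfer limit theorems to convergent sequences of Anosov maps through a conjugacy, with initial law the image of an invariant measure under that conjugacy. For an algorithm, that law would depend on future samples. We need an initial law fixed in advance, and we must also handle the neutral direction of a flow.

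Our contributions are the following.
\begin{itemize}
\item We extend \eqref{eq:gt} to limit cycles, and its averaged part to hyperbolic strange attractors, for all $\kappa\in(1/2,1)$ (Theorem~\ref{thm:main}). No mixing of the flow and no nondegeneracy of the noise are assumed.
\item We prove absolutely continuous shadowing for square-summable errors (Lemma~\ref{lem:shadow}).
\item We apply the result to AdamW and show that the new regimes occur in LoRA problems (Theorem~\ref{thm:adamw} and Proposition~\ref{prop:ex}).
\item We give a test that needs no knowledge of the regime (Theorem~\ref{thm:test}).
\end{itemize}
Several ideas are borrowed. Poisson equations for decreasing-step schemes appear in \cite{lp}, smooth weights for Birkhoff averages in \cite{dy}, and studentization by orthogonal weighted averages in \cite{muller}. Graph transforms and weighted shadowing estimates are classical \cite{kh,pil}. Square-summability as a criterion for absolute continuity is in the spirit of Kakutani \cite{kak} and Carleson \cite{car}.

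\subsection{Organization and Notation}

Section~2 states the testing problem, Section~3 develops the limit theory, and Section~4 constructs the test. Section~5 discusses limitations. The appendices contain the proofs.

We write $\mu(h)=\int h\,d\mu$. A \emph{taper} is a $C^\infty$ function with compact support in $(0,1)$. For a weight $w$ on $[0,1]$, put
\[
S_t(w,h)=\frac1t\sum_{i=1}^tw(i/t)\,h(z_i),
\]
so that $S_t(1,h)$ is the Polyak--Ruppert average. Constants $C$ may change from line to line.

\section{LoRA Rank Allocation without a Limit Point}

The update of module $\ell$ is $\sum_jb_{\ell,j}a_{\ell,j}^\top$. The score of component $(\ell,j)$ is $h(z)=\|a_{\ell,j}\|^2\|b_{\ell,j}\|^2$, a polynomial in the optimizer state. We take as population score the long-run average
\[
s^\star=\lim_{t\to\infty}S_t(1,h).
\]
It equals the score $h(z^\star)$ of \cite{gt} when $z_t\to z^\star$. In our setting it equals $\mu_\Lambda(h)$, where $\Lambda$ is the attractor that the run selects, so it may be random. For a fixed threshold $\Delta$ we test
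\begin{equation}\label{eq:test}
\mathcal H^0:\ s^\star\ge\Delta\qquad\text{against}\qquad\mathcal H^1:\ s^\star<\Delta .
\end{equation}

\section{Asymptotic Theory for Stochastic Optimization}

\subsection{General Stochastic Recursion}

Consider iterates in an open set $O\subset\R^N$ that satisfy
\begin{equation}\label{eq:sa}
z_{t+1}=z_t+\gamma_t\bigl(F(z_t)+\xi(z_t,\zeta_t)+r_t(z_t,\zeta_t)\bigr),\qquad
\gamma_t=\gamma_0t^{-\kappa},\quad\kappa\in(1/2,1).
\end{equation}
Let $\varphi_s$ be the flow of $F$, let $\tau_t=\sum_{i<t}\gamma_i$, and let $Q(z)=\E[\xi(z,\zeta)\xi(z,\zeta)^\top]$.

\begin{assumption}\label{as:s}\leavevmode
\begin{enumerate}[label=(S\arabic*)]
\item \textbf{Smooth sampling model.} The $\zeta_t$ are i.i.d.\ and independent of $z_1$. The maps $F,\xi,r_t$ are measurable and $C^\infty$ in $z$, and $\E\,\xi(z,\zeta)=0$.
\item \textbf{Second moments and negligible remainder.} For every compact $K\subset O$ and every $m$ there is $L\ge1$ with $\E L(\zeta)^2<\infty$ such that $\|\xi(\cdot,\zeta)\|_{C^m(K)}\le L(\zeta)$ and, almost surely for all large $t$, $\|r_t(\cdot,\zeta_t)\|_{C^m(K)}\le\gamma_tL(\zeta_t)$.
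\item \textbf{Density.} For all large $t$, the law of $z_t$ is absolutely continuous.
\end{enumerate}
\end{assumption}

A compact invariant set $\Lambda$ without equilibria is \emph{hyperbolic} if it carries a continuous invariant splitting $\R^N=E^u\oplus E^c\oplus E^s$, where $E^c=\R F$ and the norms of $D\varphi_s|_{E^s}$ and $D\varphi_{-s}|_{E^u}$ decay exponentially as $s\to\infty$. A \emph{basic set} is either a hyperbolic equilibrium or a hyperbolic set that is transitive, locally maximal, and has dense periodic orbits. It is an \emph{attractor} if it is asymptotically stable. An attractor is a sink, a limit cycle, or neither, and in the last case we call it \emph{strange}. Its physical measure $\mu_\Lambda$ is, respectively, the point mass, normalized time on the cycle, or the Sinai--Ruelle--Bowen measure. Put
\[
A_\Lambda=\{\dist(z_t,\Lambda)\to0\},\qquad \Pp_\Lambda=\Pp(\,\cdot\mid A_\Lambda).
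\]

Let $h$ be smooth, $h_0=h-\mu_\Lambda(h)$, and $\cD u=-F\cdot\nabla u$. Near a sink or a limit cycle, the equation $\cD u=h_0$ has a smooth solution with $\mu_\Lambda(u)=0$ (Lemma~\ref{lem:poisson}). Define
\[
\sigma_\Lambda^2(h)=
\begin{cases}
\mu_\Lambda(\nabla u^\top Q\nabla u)&\text{for a sink or a limit cycle},\\[1mm]
\displaystyle\lim_{\tau\to\infty}\frac1\tau\int\Bigl(\int_0^\tau h_0\circ\varphi_s\,ds\Bigr)^2d\mu_\Lambda&\text{for a strange attractor}.
\end{cases}
\]
For $p$ on a sink or a limit cycle, let $\Pi(p)$ be the orthogonal projection onto $F(p)^\perp$, and set
\[
\Sigma(p)=\int_0^\infty\Pi(p)\,\bigl(D\varphi_s\,Q\,D\varphi_s^\top\bigr)(\varphi_{-s}p)\,\Pi(p)\,ds .
\]

\begin{theorem}[Central limit theorem on a basic set]\label{thm:main}
Let Assumption~\ref{as:s} hold, and let $\Lambda\subset O$ be a basic set with $\Pp(A_\Lambda)>0$. Then $\Lambda$ is an attractor. Under $\Pp_\Lambda$ we have $\dist(z_t,\Lambda)=O_p(\sqrt{\gamma_t})$, and the following hold for every $h\in C^\infty(O)$.
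\begin{enumerate}[label=(\alph*)]
\item If $\Lambda$ is strange, then for every $w\in C^1[0,1]$,
\[
\sqrt{t\gamma_t}\;S_t(w,h_0)\dto\cN\Bigl(0,\ \sigma_\Lambda^2(h)\int_0^1w(s)^2s^\kappa\,ds\Bigr).
\]
For the Polyak--Ruppert average the limiting variance is $\sigma^2_\Lambda(h)/(1+\kappa)$.
\item If $\Lambda$ is a sink or a limit cycle, then for every taper $w$,
\begin{equation}\label{eq:b}
\sqrt t\;S_t(w,h_0)\dto\cN\Bigl(0,\ \sigma_\Lambda^2(h)\int_0^1w(s)^2\,ds\Bigr).
\end{equation}
At a sink this also holds for $w\equiv1$. On a limit cycle, $t\gamma_tS_t(1,h_0)+u(z_t)\to0$ almost surely.
\item If $\Lambda$ is a sink or a limit cycle and $p_t$ is its nearest point to $z_t$, then $\gamma_t^{-1/2}(z_t-p_t)$ is asymptotically $\cN(0,\Sigma(p_t))$. Precisely, for $a\in\R^N$ and continuous $g$,
\[
\E_\Lambda\Bigl[g(p_t)\Bigl(e^{\mathrm i\,a^\top(z_t-p_t)/\sqrt{\gamma_t}}-e^{-a^\top\Sigma(p_t)a/2}\Bigr)\Bigr]\to0 .
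\]
\end{enumerate}
\end{theorem}

\noindent\textbf{Remarks.}
At a sink, $\Pi=I$ and $\nabla u(z^\star)=-J^{-\top}\nabla h(z^\star)$, so (b) and (c) give both limits in \eqref{eq:gt}. Condition (S3) is not used for sinks and limit cycles. On a cycle where $h$ is not constant, $u$ is not constant, and the error of the plain average keeps returning to order $t^{\kappa-1}\gg t^{-1/2}$. On a strange attractor, $\sigma_\Lambda(h)>0$ as soon as $h$ has different means on two periodic orbits.

\medskip\noindent\textit{Proof sketch.}
Over consecutive intervals of flow time $T$, the algorithm is a random map whose $C^4$ distances from $\varphi_T$ are square summable. Lemma~\ref{lem:shadow} then gives a point $Y$ with a density such that
$\sum_{i\le t}\gamma_ih_0(z_i)=\int_0^{\tau_t}h_0(\varphi_sY)\,ds+o(\sqrt{\tau_t})$.
Part (a) follows from the invariance principle for the flow. For (b), each use of the Poisson equation splits off a martingale and multiplies the remainder by $(t\gamma_t)^{-1}$. Part (c) is a linearization over a long window. The details are in Appendix~\ref{app:main}.

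\medskip
On a strange attractor the two mechanisms compete when $h_0$ is a derivative along the flow.

\begin{corollary}\label{cor:cob}
In Theorem~\ref{thm:main}(a), suppose that $h_0=\cD^mu$ near $\Lambda$, with $u$ smooth and $m\ge1$. Let $w$ be a taper, $w^{[0]}=w$ and $w^{[j+1]}=(s^\kappa w^{[j]})'$.
If $\kappa<2m/(2m+1)$, then \eqref{eq:b} holds with $\sigma^2_\Lambda(h)$ replaced by $\mu_\Lambda(\nabla u_1^\top Q\nabla u_1)$, where $u_1=\cD^{m-1}u$. If $\kappa>2m/(2m+1)$, then
\[
(t\gamma_t)^{m+1/2}S_t(w,h_0)\dto\cN\Bigl(0,\ \sigma_\Lambda^2(u)\int_0^1w^{[m]}(s)^2s^\kappa\,ds\Bigr).
\]
\end{corollary}

The next assumption ensures that Theorem~\ref{thm:main} describes almost every run.

\begin{assumption}\label{as:g}
Almost surely, the iterates stay in a compact subset of $O$, which may be random. There is a countable family of disjoint basic sets such that every compact internally chain transitive set of $\varphi$ lies in one of them.
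\end{assumption}

The second condition holds for Axiom A fields without cycles, which include Morse--Smale fields. The limit set of a precompact asymptotic pseudotrajectory is internally chain transitive \cite[Theorem 5.7]{b99}, and Lemma~\ref{lem:block} shows that the interpolated iterates form such a pseudotrajectory. Under Assumptions~\ref{as:s} and \ref{as:g}, the events $A_\Lambda$ therefore partition the probability space up to a null set.

\subsection{Central Limit Theory for AdamW}

Let $g_t=\nabla\cL(x_t;\zeta_t)$, $f=\E\cL(\cdot;\zeta)$ and $q=\E[\nabla\cL(\cdot;\zeta)^2]$, with entrywise operations on vectors. We use the parametrization of \cite{gt}, with $\alpha,\beta,\varepsilon>0$ and $\lambda\ge0$:
\begin{gather*}
m_{t+1}=m_t+\alpha\gamma_t(g_t-m_t),\qquad v_{t+1}=v_t+\beta\gamma_t(g_t^2-v_t),\\
x_{t+1}=(1-\lambda\gamma_t)x_t-\gamma_t\frac{m_{t+1}}{\sqrt{v_{t+1}}+\varepsilon}.
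\end{gather*}
The state $z=(x,m,v)$ lies in $O=\R^d\times\R^d\times(0,\infty)^d$, and the mean field is
\begin{equation}\label{eq:F}
F(z)=\Bigl(-\frac m{\sqrt v+\varepsilon}-\lambda x,\ \ \alpha(\nabla f(x)-m),\ \ \beta(q(x)-v)\Bigr).
\end{equation}

\begin{theorem}[Central limit theorem for AdamW]\label{thm:adamw}
Suppose that the samples are i.i.d., that $\cL(\cdot;\zeta)$ is smooth, and that $\E\|\nabla\cL(\cdot;\zeta)\|^4_{C^j(K)}<\infty$ for all $j$ and compact $K$. Suppose that $\gamma_0\max(\alpha,\beta,\lambda)<1$, and that $z_1$ has a density on $O$ and is independent of the samples. Then Assumption~\ref{as:s} holds. Hence Theorem~\ref{thm:main} applies to the basic sets of \eqref{eq:F}.
\end{theorem}

The proof is in Appendix~\ref{app:adamw}. An arbitrarily small random perturbation of the initial state provides the density. The moment condition is automatic for a smooth loss sampled from a finite data set.

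\begin{proposition}\label{prop:ex}
Fix $\alpha,\beta,\lambda,\varepsilon>0$. There is a LoRA problem with three scalar rank-one modules, a finite sample space, and a population loss that is a strongly convex quadratic in the adapted weights, for which \eqref{eq:F} has a strange attractor $\Lambda$ and the first score $h$ has $\sigma_\Lambda(h)>0$. There is another such problem with a limit cycle $\Lambda$ on which $h$ is not constant. In both cases, for a suitable initial density, $\Pp(A_\Lambda)\to1$ as $\gamma_0\to0$.
\end{proposition}

As in the example of \cite{wn}, the motion is driven by state-dependent second moments. The proof is in Appendix~\ref{app:ex}.

\section{Hypothesis Testing for LoRA Components}

Consider the statistic $\sqrt t(S_t(1,h)-\Delta)/\hat\sigma_t$ of \cite{gt}, where $\hat\sigma_t$ is a batch-means estimate with fixed batch size and is therefore bounded on $A_\Lambda$. Let $\Lambda$ be strange, with $\sigma_\Lambda(h)>0$ and $s^\star=\Delta$. By Theorem~\ref{thm:main}(a), the rejection probability tends to $1/2$ at every nominal level.

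To obtain a valid test, we use weights that are orthogonal for both covariance forms of Theorem~\ref{thm:main}. Call tapers $w_0,\dots,w_M$ \emph{admissible} if $\int w_0=1$, $\int w_j=0$ for $j\ge1$, and their Gram matrices in $L^2(ds)$ and in $L^2(s^\kappa ds)$ are both multiples of the identity. Put
\[
T_t(\Delta)=\frac{S_t(w_0,h)-\Delta}{\bigl(M^{-1}\sum_{j=1}^MS_t(w_j,h)^2\bigr)^{1/2}} .
\]

\begin{theorem}[One pivot for all regimes]\label{thm:test}
For every $M\ge1$, every taper $w_0$ with $\int w_0=1$ extends to an admissible family. Let Assumptions~\ref{as:s} and \ref{as:g} hold, and let $\sigma_\Lambda(h)>0$ whenever $\Pp(A_\Lambda)>0$. Then, for any admissible family, $T_t(s^\star)$ converges in law to Student's distribution with $M$ degrees of freedom.

Consider the test of \eqref{eq:test} that rejects when $T_t(\Delta)$ is below the $a$-quantile of that distribution. It satisfies
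\[
\limsup_{t\to\infty}\Pp(\text{reject},\ s^\star\ge\Delta)\le a,\qquad
\lim_{t\to\infty}\Pp(\text{accept},\ s^\star<\Delta)=0 .
\]
\end{theorem}

The proof is in Appendix~\ref{app:test}. For a planned horizon $t$, the statistic needs only $M+1$ running sums. At a sink, tapering multiplies the Polyak--Ruppert variance by $\int w_0^2$, which can be arbitrarily close to $1$.

\section{Conclusion and Discussion}

Inference from an optimizer trajectory does not require the trajectory to converge. The type of attractor determines the rate and the source of the fluctuations, and a single studentized statistic adapts to both.

The results have limits. We assume more smoothness than \cite{gt}, independent samples, and a random initial state. Nonhyperbolic limit sets, such as manifolds of equilibria, are not covered. On a strange attractor we bound the distance of the last iterate from the attractor, but do not find its limit law. Proposition~\ref{prop:ex} is a construction, and it does not say how often the new regimes arise in practice.

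\appendix
\section{Proofs of Main Theorems}

\subsection{Preparation Lemmas}

Write $W^s(\Lambda)=\{y:\dist(\varphi_sy,\Lambda)\to0\}$. The first lemma collects the published results on hyperbolic flows that we use.

\begin{lemma}\label{lem:known}
Let $\Lambda$ be a basic set of a smooth flow.
\begin{enumerate}[label=(\roman*)]
\item \cite{br} Every orbit in $W^s(\Lambda)$ approaches an orbit in $\Lambda$ exponentially fast. If $\Lambda$ is not an attractor, then $W^s(\Lambda)$ is Lebesgue null.
\item \cite{br,young} If $\Lambda$ is a strange attractor, then $\mu_\Lambda$ is ergodic, and the orbit of Lebesgue almost every point of $W^s(\Lambda)$ equidistributes to $\mu_\Lambda$. In a local product box, the projections of $\mu_\Lambda$ and of Lebesgue measure along local weak stable manifolds are equivalent.
\item \cite{ratner,dp,mt,pp} If $\Lambda$ is a strange attractor and $h$ is smooth, then $\sigma^2_\Lambda(h)$ exists. It vanishes only if $h_0$ integrates to zero on every periodic orbit in $\Lambda$. If $Y\sim\mu_\Lambda$, then with $B$ a standard Brownian motion,
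\begin{equation}\label{eq:wip}
\Bigl(\tau^{-1/2}\int_0^{r\tau}h_0(\varphi_sY)\,ds\Bigr)_{0\le r\le1}\dto\sigma_\Lambda(h)B\quad\text{in }C[0,1].
\end{equation}
\end{enumerate}
\end{lemma}

The next two lemmas are standard. We prove them in Appendix~\ref{app:tech}.

\begin{lemma}\label{lem:ac}
The convergence \eqref{eq:wip} holds for every $Y\in W^s(\Lambda)$ with a Lebesgue density.
\end{lemma}

\begin{lemma}\label{lem:poisson}
Let $\Lambda$ be a sink or a limit cycle, and let $h_0$ be smooth near $\Lambda$ with $\mu_\Lambda(h_0)=0$. Then there is a smooth $u$ near $\Lambda$ with $\cD u=h_0$ and $\mu_\Lambda(u)=0$.
\end{lemma}

\subsection{Main Lemmas}

Multiply $F,\xi,r_t$ by a smooth function that is compactly supported in $O$ and equals $1$ near a given compact set, usually $\Lambda$. The flow is then globally defined. Let $\Phi_{t',t}:\R^N\to\R^N$ be the random map that runs this truncated recursion from time $t$ to time $t'$. On $A_\Lambda$, we have $z_{t'}=\Phi_{t',t}(z_t)$ for all large $t\le t'$. Given $T>\gamma_0$, let $t_k=\min\{t:\tau_t\ge kT\}$, and call $[t_k,t_{k+1})$ block $k$. Write $L_i=L(\zeta_i)$.

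\begin{lemma}[Block maps]\label{lem:block}
Under (S1) and (S2), there are $e_k\ge\gamma_{t_k}$, each a function of the samples in block $k$, with
\[
\E e_k^2\le C\sum_{t_k\le t<t_{k+1}}\gamma_t^2=O(\gamma_{t_k}),
\]
such that almost surely, for all large $k$ and all $t_k\le t\le t'\le t_{k+1}$,
\begin{equation}\label{eq:block}
\|\Phi_{t',t}-\varphi_{\tau_{t'}-\tau_t}\|_{C^4}\le e_k,\qquad\|\Phi_{t_{k+1},t_k}-\varphi_T\|_{C^4}\le e_k .
\end{equation}
In particular $\sum_ke_k^2<\infty$ almost surely.
\end{lemma}

For a positive sequence $(e_k)\in\ell^2$, put $\bar e_k=\sum_j2^{-|k-j|}e_j$. Then $(\bar e_k)\in\ell^2$, $\bar e_k\ge e_k$, and $\bar e_{k+1}/\bar e_k\in[\frac12,2]$. The next lemma is deterministic.

\begin{lemma}[Absolutely continuous shadowing]\label{lem:shadow}
Let $\Lambda$ be a basic set. For every large $T$ there are $\delta,e_*,C>0$ with the following property. Let $\Psi_k:\R^N\to\R^N$, $k\ge0$, satisfy
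\[
\|\Psi_k-\varphi_T\|_{C^4}\le e_k,\qquad 0<e_k\le e_*,\qquad\sum_ke_k^2<\infty .
\]
Put $Z_k=\Psi_{k-1}\circ\dots\circ\Psi_0$ and $E=\{x:\dist(Z_k(x),\Lambda)\le\delta\text{ for all }k\ge0\}$. Then there is a Borel map $\pi:E\to\R^N$, depending measurably on $(\Psi_k)$, such that:
\begin{enumerate}[label=(\roman*)]
\item for each $x\in E$ there are $s_k\in\R$ for which the points $y_0=\pi(x)$, $y_{k+1}=\varphi_{T+s_k}(y_k)$ satisfy $|y_k-Z_k(x)|+|s_k|\le C\bar e_k$;
\item the preimage under $\pi$ of every Lebesgue null set is Lebesgue null.
\end{enumerate}
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:lem}.

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:cob}}\label{app:main}

\paragraph{Step 1: the shadowing point.}
Take $T,\delta,e_*$ from Lemma~\ref{lem:shadow}. Let $G_n$ be the event that \eqref{eq:block} and $e_k\le e_*$ hold for all $k\ge n$, and that $\sum_{k\ge n}e_k^2<\infty$. On $G_n$, apply Lemma~\ref{lem:shadow} to the block maps from block $n$ onward. This gives $E^{(n)}$ and $\pi^{(n)}$. These objects and $G_n$ depend only on $(\zeta_t)_{t\ge t_n}$, so they are independent of $z_{t_n}$. By (S3), Lemma~\ref{lem:shadow}(ii) and Fubini's theorem, there is $n_0$ such that for all $n\ge n_0$ and every Borel null set $\mathcal Z$,
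\[
\Pp\bigl(G_n,\ z_{t_n}\in E^{(n)},\ \pi^{(n)}(z_{t_n})\in\mathcal Z\bigr)=0 .
\]
Almost surely on $A_\Lambda$ there is a first $n\ge n_0$ such that $G_n$ holds, $z_{t_n}\in E^{(n)}$, and the truncation is inactive from time $t_n$ on. Put $Y=\pi^{(n)}(z_{t_n})$. Summing over $n$ shows that $Y$ has a density under $\Pp_\Lambda$.

Since $\bar e_k\to0$, we have $Y\in W^s(\Lambda)$. By Lemma~\ref{lem:known}(i), $\Lambda$ is an attractor and the orbit of $Y$ approaches it exponentially. Hence, with a finite random constant $C'$ and with $k(t)$ the block containing $t$,
\begin{equation}\label{eq:dist}
\dist(z_t,\Lambda)\le C'\bar e_{k(t)}\ \text{ on }A_\Lambda,\qquad\E\,\bar e_{k(t)}=O(\sqrt{\gamma_t}).
\end{equation}
The second bound uses that $\gamma_{t_k}$ decays polynomially in $k$. This proves the distance estimate. Below, statements about the iterates are made on $A_\Lambda$ unless we say otherwise.

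\paragraph{Step 2: proof of (a).}
Put $H_t=\sum_{i\le t}\gamma_ih_0(z_i)$. By \eqref{eq:block} and Lemma~\ref{lem:shadow}(i), the contribution of a late block $k$ differs by $O(\bar e_k)$ from the integral of $h_0$ over the corresponding piece of the orbit of $Y$. That piece has duration $T+O(\bar e_k)$. Square-summability gives $\sum_{k\le n}\bar e_k=o(\sqrt n)$, and $h_0$ is bounded along the orbit. Therefore
\begin{equation}\label{eq:transfer}
H_t=\int_0^{\tau_t}h_0(\varphi_sY)\,ds+o(\sqrt{\tau_t})\qquad\text{almost surely}.
\end{equation}
Also $\tau_{\lfloor st\rfloor}/(t\gamma_t)\to s^{1-\kappa}/(1-\kappa)$ uniformly on $[0,1]$. If $\Lambda$ is strange, Lemma~\ref{lem:ac} now shows that the process $(t\gamma_t)^{-1/2}H_{\lfloor st\rfloor}$ converges in law, for the uniform norm, to $\sigma_\Lambda(h)\int_0^sr^{-\kappa/2}dB(r)$. Since $\gamma_t=(i/t)^\kappa\gamma_i$,
\begin{equation}\label{eq:abel}
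S_t(w,h_0)=\frac1{t\gamma_t}\int_{(0,1]}w(s)s^\kappa\,dH_{\lfloor st\rfloor}.
\end{equation}
The function $w(s)s^\kappa$ is continuous and of bounded variation. After integration by parts, the integral is thus a continuous functional of the path. So $\sqrt{t\gamma_t}S_t(w,h_0)\dto\sigma_\Lambda(h)\int_0^1w(s)s^{\kappa/2}dB(s)$, which is (a).

\paragraph{Step 3: martingales.}
Choose a small open neighborhood $V$ of $\Lambda$ in its basin, with $\varphi_s(\overline V)\subset V$ for $s>0$. By \eqref{eq:block}, iterates that enter $V$ at a late time lie in $V$ at all block boundaries after the next one. Their limit set is then invariant and contained in $\overline V$, hence in $\Lambda$. So almost surely off $A_\Lambda$, the set $V$ is visited finitely often.

Let $u$ be smooth near $\Lambda$. Cutting it off away from $\Lambda$, we may assume that it is supported in $V$. Put $\xi_i=\xi(z_i,\zeta_i)$. Taylor's formula gives, for large $i$,
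\begin{equation}\label{eq:taylor}
\cD u(z_i)=\nabla u(z_i)^\top\xi_i-\frac{u(z_{i+1})-u(z_i)}{\gamma_i}+O(\gamma_iL_i^2).
\end{equation}
The series $\sum\gamma_i\nabla u(z_i)^\top\xi_i$ and $\sum i^{-1/2}\gamma_iL_i^2$ converge almost surely. In particular $\sum_{i\le t}\gamma_iL_i^2=o(\sqrt t)$, by Kronecker's lemma.

For a sink or a cycle, Lemma~\ref{lem:poisson} and \eqref{eq:taylor} show that $H_t$ is bounded. For a strange attractor, $H_t=o(\tau_t)$ by \eqref{eq:transfer} and Lemma~\ref{lem:known}(ii). In all cases \eqref{eq:abel} gives
\begin{equation}\label{eq:lln}
S_t(w,h)\to\mu_\Lambda(h)\int_0^1w\qquad\text{almost surely, for }w\in C^1[0,1].
\end{equation}
By uniform approximation, this extends to continuous $h$.

Let $M_t(w,u)=\sum_{i\le t}w(i/t)\nabla u(z_i)^\top\xi_i$. By \eqref{eq:lln} and the choice of $V$, the conditional variance of $M_t(w,u)/\sqrt t$ converges $\Pp$-almost surely to $1_{A_\Lambda}\mu_\Lambda(\nabla u^\top Q\nabla u)\int w^2$. The increments of $M_t$ are bounded by $CL_i$, which gives the conditional Lindeberg condition. Under these two conditions a martingale array with nested filtrations converges stably to the corresponding normal mixture \cite[Corollary 3.1]{hh}. Hence, under $\Pp_\Lambda$,
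\begin{equation}\label{eq:mclt}
M_t(w,u)/\sqrt t\dto\cN\Bigl(0,\ \mu_\Lambda(\nabla u^\top Q\nabla u)\int_0^1w^2\Bigr).
\end{equation}

\paragraph{Step 4: tapered averages.}
Let $w$ be a taper. Then $\gamma_t\,w(i/t)/\gamma_i$ is the value at $i/t$ of the taper $s^\kappa w(s)$. Summation by parts in \eqref{eq:taylor} produces no boundary terms, and gives
\[
S_t(w,\cD u)=\frac{M_t(w,u)}t+\frac{S_t(w^{[1]},u)}{t\gamma_t}+o(t^{-1/2}).
\]
Suppose that $\cD u_1=h_0$ and $\cD u_{j+1}=u_j$ near $\Lambda$, for $1\le j<m$. Iterating, and using \eqref{eq:mclt} and $t\gamma_t\to\infty$, we obtain
\begin{equation}\label{eq:iter}
S_t(w,h_0)=\frac{M_t(w,u_1)}t+\frac{S_t(w^{[m]},u_m)}{(t\gamma_t)^m}+o_p(t^{-1/2}).
\end{equation}
For a sink or a cycle, Lemma~\ref{lem:poisson} supplies such functions for every $m$. Choose $m(1-\kappa)>1/2$. The middle term is then $o(t^{-1/2})$, and \eqref{eq:b} follows.

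For Corollary~\ref{cor:cob}, take $u_m=u-\mu_\Lambda(u)$. By (a), the middle term multiplied by $(t\gamma_t)^{m+1/2}$ has the stated Gaussian limit. The ratio $(t\gamma_t)^{m+1/2}/\sqrt t$ tends to infinity if $\kappa<2m/(2m+1)$, and to zero if $\kappa>2m/(2m+1)$. With \eqref{eq:mclt}, this proves both assertions.

\paragraph{Step 5: the plain average in (b).}
Summation by parts now leaves a boundary term:
\[
tS_t(1,h_0)=M_t(1,u)-\frac{u(z_{t+1})}{\gamma_t}+\sum_{i=2}^t\bigl(\gamma_i^{-1}-\gamma_{i-1}^{-1}\bigr)u(z_i)+o(\sqrt t).
\]
At a sink, $u(z^\star)=0$. By \eqref{eq:dist} the second and third terms are $O_p(t^{\kappa/2})$, so \eqref{eq:mclt} gives the claim.

On a cycle, $\gamma_tM_t(1,u)\to0$ by Kronecker's lemma. The coefficients in the sum are decreasing and of order $i^{\kappa-1}$, and $\sum_{i\le n}u(z_i)=o(n)$ by \eqref{eq:lln}. The sum is therefore $o(t^\kappa)$. Multiply by $\gamma_t$ and use $z_{t+1}-z_t\to0$.

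\paragraph{Step 6: proof of (c).}
Fix $\ell>0$, and let $t'$ be the largest index with $\tau_t-\tau_{t'}\ge\ell$. Then $\tau_t-\tau_{t'}\to\ell$ and $\gamma_{t'}/\gamma_t\to1$. For deterministic $z$, put $\tilde z_i=\Phi_{i,t'}(z)$. Telescoping $\varphi_{\tau_t-\tau_i}(\tilde z_i)$ gives
\[
\Phi_{t,t'}(z)-\varphi_{\tau_t-\tau_{t'}}(z)=\sum_{i=t'}^{t-1}\gamma_iD\varphi_{\tau_t-\tau_{i+1}}(\tilde z_i)\,\xi(\tilde z_i,\zeta_i)+O_p(\gamma_t).
\]
By Lemma~\ref{lem:block} and the martingale central limit theorem, this vector divided by $\sqrt{\gamma_t}$ converges in law to $\cN(0,\Sigma_\ell(z))$, where
\[
\Sigma_\ell(z)=\int_0^\ell(D\varphi_sQD\varphi_s^\top)(\varphi_{\ell-s}z)\,ds .
\]
The same holds along any convergent sequence of starting points, so the characteristic functions converge locally uniformly in $z$.

Let $\nu(z)$ be $z$ minus its nearest point on $\Lambda$. This map is smooth near $\Lambda$, and $D\nu=\Pi$ on $\Lambda$. With $\hat z_t=\varphi_{\tau_t-\tau_{t'}}(z_{t'})$, we have $p_t-\varphi_\ell(p_{t'})\to0$ and
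\[
z_t-p_t=\nu(\hat z_t)+\Pi(\varphi_\ell p_{t'})(z_t-\hat z_t)+o_p(\sqrt{\gamma_t}).
\]
Let $\mathcal F_{t'}=\sigma(z_1,\zeta_1,\dots,\zeta_{t'-1})$. The map $\Phi_{t,t'}$ is independent of $\mathcal F_{t'}$, and $\Pp(A_\Lambda\mid\mathcal F_{t'})\to1_{A_\Lambda}$ in $L^1$. Conditioning on $\mathcal F_{t'}$ therefore proves the formula in (c) for the second term, with $\Sigma(p)$ replaced by $\Pi(p)\Sigma_\ell(\varphi_{-\ell}p)\Pi(p)$. As $\ell\to\infty$, this matrix tends to $\Sigma(p)$ uniformly, because $\Pi$ annihilates $E^c$. Finally $|\nu(\hat z_t)|\le Ce^{-c\ell}\dist(z_{t'},\Lambda)$ for some $c>0$. By \eqref{eq:dist}, letting $t\to\infty$ and then $\ell\to\infty$ proves (c). \qed

\subsection{Proof of Theorem~\ref{thm:adamw}}\label{app:adamw}

As in \cite{gt}, AdamW has the form \eqref{eq:sa} with
\[
\xi=\bigl(0,\ \alpha(g-\nabla f),\ \beta(g^2-q)\bigr),\qquad
r_t=\Bigl(\frac m{\sqrt v+\varepsilon}-\frac{m'}{\sqrt{v'}+\varepsilon},\ 0,\ 0\Bigr),
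\]
where $g=\nabla\cL(x;\zeta)$ and $m',v'$ are the updated moments. Differentiation under the expectation gives (S1).

Fix a compact $K\subset O$ and an order $j$, and put $G(\zeta)=1+\|g\|_{C^j(K)}$. Then $\|\xi\|_{C^j(K)}\le CG^2$ and $\|(m'-m,v'-v)\|_{C^j(K)}\le C\gamma_tG^2$. The series $\sum\gamma_t^2G(\zeta_t)^4$ has finite mean, so $\gamma_tG(\zeta_t)^2\to0$ almost surely. Since $m/(\sqrt v+\varepsilon)$ is smooth near $K$, it follows that $\|r_t\|_{C^j(K)}\le C\gamma_tG(\zeta_t)^2$ for large $t$. Thus (S2) holds with $L=CG^2$.

For fixed $\zeta_t$, one step is the composition $(x,m,v)\mapsto(x,m',v')\mapsto(x',m',v')$. Both maps are injective and triangular. The Jacobian determinant of the composition is the positive constant $[(1-\alpha\gamma_t)(1-\beta\gamma_t)(1-\lambda\gamma_t)]^d$. Since $\zeta_t$ is independent of $z_t$, (S3) follows by induction. \qed

\subsection{Proof of Theorem~\ref{thm:test}}\label{app:test}

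Define $s_0\in(0,1)$ by $\int w_0^2(s^\kappa-s_0^\kappa)\,ds=0$. Suppose that $w_0,\dots,w_{j-1}$ have been chosen. Having integral zero and being orthogonal to them in both spaces are finitely many linear conditions. So there are nonzero tapers $w_-$ and $w_+$ that satisfy these conditions and are supported in $(0,s_0)$ and $(s_0,1)$, respectively. The form $\int w^2(s^\kappa-s_0^\kappa)\,ds$ is negative at $w_-$ and positive at $w_+$. It therefore vanishes at a nonzero combination $w_j$, which we scale so that $\int w_j^2=\int w_0^2$. The resulting family is admissible.

On $A_\Lambda$, we have $s^\star=\mu_\Lambda(h)$ by \eqref{eq:lln}, and
$S_t(w_j,h)=s^\star1_{\{j=0\}}+S_t(w_j,h_0)+O(1/t)$.
Apply Theorem~\ref{thm:main} to linear combinations of the $w_j$. After multiplication by $\sqrt t$ or $\sqrt{t\gamma_t}$, the vector $(S_t(w_j,h_0))_{j=0}^M$ converges under $\Pp_\Lambda$ to a vector of i.i.d.\ centered nondegenerate Gaussians. The normalization and the variance cancel in $T_t(s^\star)$. This gives the Student limit under each $\Pp_\Lambda$, and hence under $\Pp$ by summation over $\Lambda$.

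If $s^\star\ge\Delta$, then $T_t(\Delta)\ge T_t(s^\star)$, which gives the level. If $s^\star<\Delta$, then $T_t(\Delta)\to-\infty$ by \eqref{eq:lln}. \qed

\section{Proofs of Main Lemmas}\label{app:lem}

\subsection{Proof of Lemma~\ref{lem:block}}

Use (S2) with $m>5+N/2$. Here $\xi_i$ denotes the function $\xi(\cdot,\zeta_i)$, and similarly for $r_i$. The sums $\mathsf M_i=\sum_{t_k\le j<i}\gamma_j\xi_j$ form a martingale in the Hilbert space $H^m(\R^N)$, which embeds in $C^5$. Let $\mathsf m_k=\max_{t_k\le i\le t_{k+1}}\|\mathsf M_i\|_{C^5}$. Doob's inequality gives $\E\,\mathsf m_k^2\le C\sum_{\text{block }k}\gamma_i^2$. We show that $e_k=C(\gamma_{t_k}+\mathsf m_k)$ works.

The series $\sum\gamma_i(L_i-\E L)$ converges almost surely. So for large $k$ we have $\sum_{\text{block }k}\gamma_iL_i\le C$, with $C$ deterministic. Fix $t$ in the block and write $\Phi_i=\Phi_{i,t}$. In the differentiated recursion, the highest derivative enters linearly, with a coefficient of norm at most $1+C\gamma_iL_i$. Gronwall's inequality and induction on the order bound the derivatives of $\Phi_i$ of orders $1$ to $4$. It follows that $\|\Phi_{i+1}-\Phi_i\|_{C^4}\le C\gamma_iL_i$.

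For maps $\Phi,\Phi'$ with such derivative bounds, the chain rule gives
\begin{equation}\label{eq:comp}
\|G\circ\Phi-G\circ\Phi'\|_{C^4}\le C\|G\|_{C^5}\|\Phi-\Phi'\|_{C^4}.
\end{equation}
Summation by parts gives
\[
\sum_{i=t}^{t'-1}\gamma_i\,\xi_i\circ\Phi_i=\mathsf M_{t'}\circ\Phi_{t'}-\mathsf M_t-\sum_{i=t}^{t'-1}\bigl(\mathsf M_{i+1}\circ\Phi_{i+1}-\mathsf M_{i+1}\circ\Phi_i\bigr).
\]
By \eqref{eq:comp}, this has $C^4$ norm at most $C\mathsf m_k$. The terms $\gamma_ir_i\circ\Phi_i$ and the Euler errors of the flow add up to $O(\gamma_{t_k})$. Hence $\epsilon_i=\|\Phi_i-\varphi_{\tau_i-\tau_t}\|_{C^4}$ satisfies
\[
\epsilon_{t'}\le C\sum_{i=t}^{t'-1}\gamma_i\epsilon_i+C(\gamma_{t_k}+\mathsf m_k).
\]
Gronwall's inequality gives the first bound in \eqref{eq:block}. The second follows because the block has duration $T+O(\gamma_{t_k})$. \qed

\subsection{Proof of Lemma~\ref{lem:shadow}}

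We treat a set $\Lambda$ without equilibria. For an equilibrium, the proof is the same after deleting $E^c$, all time shifts, and all conditions involving $F$.

Write $E^{cs}=E^c\oplus E^s$ and $\eta_k=\Psi_k-\varphi_T$. Choose $K\ge1$ strictly larger than $\sup_{s\ge0}\|D\varphi_s|_{E^{cs}}\|$, and put $\vartheta=1/(16(K+2))$. Take $T$ so large that $D\varphi_T|_{E^s}$ and $D\varphi_{-T}|_{E^u}$ have norms at most $\vartheta/2$. We then choose small constants in the order $\iota,\rho,\delta,e_*$, with $\iota\le1/3$. The constants $C$ below do not depend on $e_*$, on time indices, or on base points.

Cover the $\delta$-neighborhood of $\Lambda$ by finitely many balls $B(p,2\delta)$, $p\in\Lambda$. It suffices to construct $\pi$ on the part of $E$ in one such ball. The map will preserve each affine plane $\cP$ parallel to $E^u(p)$. By Fubini's theorem, it is enough to prove (ii) within each plane. If $E^u=0$, the planes are points and $\pi$ is the identity, so only Step 2 is needed. Fix $\cP$, and set
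\[
E_\cP=E\cap B(p,2\delta)\cap\cP,\qquad
\Omega_n=\{x\in\cP\cap B(p,4\delta):\dist(Z_k(x),\Lambda)<4\delta\text{ for }k\le n\}.
\]
For vectors $v$ tangent to $\cP$ at $x$, let $|v|_n=|DZ_n(x)v|$. Let $d_n$ be the associated path distance on $\cP$.

\paragraph{Step 1: charts at time $n$.}
Let $x\in\Omega_n$. Choose $p_k\in\Lambda$ within $4\delta$ of $Z_k(x)$, with $p_0=p$. Use coordinates $(b,c)\in E^u(p_k)\times E^{cs}(p_k)$ centered at $Z_k(x)$. Since $|p_{k+1}-\varphi_T(p_k)|=O(\delta+e_*)$ and the splitting is continuous, in these coordinates
\[
\Psi_k(b,c)=(A_kb,\ B_kc)+N_k(b,c),\qquad N_k(0)=0,\qquad\|DN_k\|\le\iota\ \text{ on }\{|b|,|c|\le\rho\}.
\]
Here we use the maximum norm on pairs. We have $\|A_k^{-1}\|\le\vartheta$ and $\|B_k\|\le K$. The map $B_k$ is block diagonal for $E^c\oplus E^s$, and its stable block has norm at most $\vartheta$.

The plane $\cP$ is the graph of $\Gamma_0=0$. Suppose that $\Gamma_k$ is defined on $\{|b|\le\rho\}$, with $\Gamma_k(0)=0$ and $\|D\Gamma_k\|\le\iota$. By the contraction principle, $b\mapsto A_kb+N_k^u(b,\Gamma_k(b))$ has a right inverse $I_k$ from the $\rho$-ball to the $\rho$-ball, with $I_k(0)=0$ and $\|DI_k\|\le2\vartheta\le1/8$. The image of the graph of $\Gamma_k$ contains the graph of
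\[
\Gamma_{k+1}=\bigl(B_k\Gamma_k+N_k^{cs}(\cdot,\Gamma_k)\bigr)\circ I_k,
\]
and $\|D\Gamma_{k+1}\|\le2\vartheta(K+1)\iota\le\iota$. For $j=2,3,4$, differentiation gives
\[
\|D^j\Gamma_{k+1}\|\le(K+2)(2\vartheta)^j\|D^j\Gamma_k\|+C_j,
\]
where $C_j$ depends only on bounds for lower derivatives of $\Gamma_k$ and for derivatives of $\Psi_k$. So $\Gamma_k$ and $I_k$ are uniformly bounded in $C^4$.

Put $b_k=I_k\circ\dots\circ I_{n-1}(b)$, with $b_n=b$. For $1\le j\le4$, the derivative $D^jb_k$ equals $DI_k\,D^jb_{k+1}$ plus terms that contain at least two lower derivatives of $b_{k+1}$. Induction gives $\|D^jb_k\|\le C8^{k-n}$. The \emph{time-$n$ chart at $x$} is $X(b)=x+b_0$, for $|b|\le\rho$. In this proof we write
\[
z_k(b)=Z_k(X(b))=Z_k(x)+b_k+\Gamma_k(b_k),\qquad\psi(b)=\log|\det DX(b)|.
\]
Since $\psi=\sum_k\log|\det DI_k(b_{k+1})|$ and the $(DI_k)^{-1}$ are bounded, we have on the chart, for $k\le n$ and $1\le j\le4$,
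\begin{equation}\label{eq:chart}
\|D^jz_k\|\le C8^{k-n},\qquad\|D\psi\|+\|D^2\psi\|\le C,\qquad|v|_k\le2\cdot8^{k-n}|v|_n .
\end{equation}
In the chart, $|\cdot|_n$ is within a factor $1\pm\iota$ of the Euclidean norm. In particular the chart contains the $d_n$-ball of radius $\rho/2$ about $x$.

\paragraph{Step 2: shadowing up to time $n$.}
We look for points $y_k=z_k+u_k$, $0\le k\le n$, with $y_{k+1}=\varphi_{T+s_k}(y_k)$. We require
\begin{equation}\label{eq:bvp}
\begin{gathered}
u_{k+1}-\varphi_{T+s_k}(z_k+u_k)+\varphi_T(z_k)=-\eta_k(z_k)\qquad(0\le k<n),\\
u_0\in E^u(p),\qquad F(z_k)^\top u_k=0\quad(1\le k\le n),\qquad(Dz_n)^\top u_n=0 .
\end{gathered}
\end{equation}
Write this system as $\mathcal G(b,U)=-\eta(b)$, where $U_k=(u_k,s_k)$ for $k<n$ and $U_n=u_n$. Note that $\mathcal G(b,0)=0$. For positive weights with $\varpi_{k+1}/\varpi_k\in[\frac12,2]$, use the norm $\max_k|U_k|/\varpi_k$, and the analogous norm on right-hand sides.

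Consider the linear operator $\mathcal T$ whose rows are
\[
u_{k+1}-\diag(A_k,B_k)u_k-s_kF(p_{k+1}),
\]
the $E^{cs}(p)$-component of $u_0$, the numbers $F(p_k)^\top u_k$ for $1\le k\le n$, and the orthogonal projection of $u_n$ onto $E^u(p_n)$. For $n\ge1$ it is inverted as follows.
\begin{enumerate}[label=\arabic*.,itemsep=0pt]
\item Solve for the stable components forward from time $0$.
\item The two conditions at time $n$ then determine the unstable and central components of $u_n$.
\item Solve for the unstable components backward from time $n$.
\item The side conditions determine the remaining central components, and the central rows determine the $s_k$.
\end{enumerate}
Both recursions contract by the factor $\vartheta<1/4$. So $\|\mathcal T^{-1}\|\le C_1$ in all the weighted norms, where $C_1$ is independent of $n$, of the weights, and of $\iota$. For $n=0$ the only solution of \eqref{eq:bvp} is $u_0=0$.

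Each row involves at most two adjacent indices. For small $\iota,\rho,\delta,e_*$, we thus have $\|D_U\mathcal G-\mathcal T\|\le1/(2C_1)$ in all these norms on the set $\max_k|U_k|\le\rho$. The map $U\mapsto U-\mathcal T^{-1}(\mathcal G+\eta)$ sends this set to itself and is a $\frac12$-contraction in every weighted norm. So \eqref{eq:bvp} has a unique solution there. The weight $\bar e_k$ gives $|U_k|\le C\bar e_k$.

Differentiate the system once or twice in $b$. The highest derivative of $U$ is multiplied by $D_U\mathcal G$, whose inverse has norm at most $2C_1$. Because $\mathcal G(b,0)\equiv0$, and by \eqref{eq:chart}, every other term in row $k$ is bounded by a constant times $e_k$ or a lower-order derivative of $U_k$ or $U_{k+1}$, including order zero. Consequently
\begin{equation}\label{eq:U}
\|U_k\|_{C^2}\le C\bar e_k\qquad\text{as functions of }b .
\end{equation}
The conditions \eqref{eq:bvp} do not depend on the chart. By uniqueness, $\pi_n(x)=x+u_0$ defines a $C^2$ map $\Omega_n\to\cP$, and $\pi_0$ is the identity.

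The solution with horizon $n+1$ satisfies the system with horizon $n$ except in the terminal row. With the weight $2^{k-n}$, we see that the two solutions differ by at most $C2^{k-n}$ at index $k$. On $E_\cP$ they therefore converge as $n\to\infty$. The limit $\pi=\lim\pi_n$ satisfies (i). It is measurable in $x$ and $(\Psi_k)$, being obtained from successive approximations.

\paragraph{Step 3: comparing consecutive horizons.}
Let $x\in\Omega_{n+1}$ and use its time-$n$ chart. Let $y_k=z_k+u_k$ be the solution with horizon $n+1$. The change of coordinates $I_n^{-1}$ to the time-$(n+1)$ chart has bounded derivatives. So \eqref{eq:U} gives $\|u_n\|_{C^2}\le C\bar e_n$ on a ball of fixed radius. Solve, for $(b',\sigma)$ near $(b,0)$,
\begin{equation}\label{eq:proj}
\varphi_\sigma\bigl(z_n(b)+u_n\bigr)-z_n(b')\ \perp\ \operatorname{range}Dz_n(b')\oplus\R F(z_n(b')).
\end{equation}
For $u_n=0$ the solution is $(b,0)$. The Jacobian there is, up to signs of columns, the Gram matrix of $(Dz_n,F)$, which is uniformly invertible. By the implicit function theorem, $(b'-b,\sigma)$ is a uniformly $C^3$ function of $(b,u_n)$ that vanishes at $u_n=0$. Therefore
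\[
b'=b+\omega(b),\qquad\|\omega\|_{C^2}+|\sigma|\le C\bar e_n .
\]
Put $R_n(X(b))=X(b+\omega(b))$. By local uniqueness in \eqref{eq:proj}, this does not depend on the chart. It defines a $C^2$ map $R_n:\Omega_{n+1}\to\cP$ with $d_n(x,R_nx)\le C_2\bar e_n$. The map $R_n$ is injective: two points with the same image are $O(e_*)$-close for $d_n$, so they lie in one chart, where $b\mapsto b+\omega(b)$ is injective.

We claim that
\begin{equation}\label{eq:R}
\pi_{n+1}(x)=\pi_n(R_nx)\qquad\text{whenever }R_nx\in\Omega_n .
\end{equation}
For $n=0$, \eqref{eq:proj} gives $R_0x=x+u_0=\pi_1(x)$. For $n\ge1$, keep $y_0$ fixed. Slide each of $y_1,\dots,y_n$ along the flow, by a time $O(e_*)$, until its difference from $z_k(b')$ is orthogonal to $F(z_k(b'))$. For $k=n$ this time is $\sigma$. By \eqref{eq:proj}, the resulting points solve \eqref{eq:bvp} at $b'$, with unknowns of size $O(e_*)$. Uniqueness gives \eqref{eq:R}.

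On $\Omega_{n+1}$ define a function and a vector field by
\[
J_n=\log|\det DR_n|,\qquad V_n(x)=\bigl(DZ_n(x)|_{\cP}\bigr)^{+}\bigl(Z_n(R_nx)-Z_n(x)\bigr),
\]
where $+$ denotes the least-squares left inverse. In the chart,
\[
J_n=\log\det(I+D\omega)+\psi(b+\omega)-\psi(b),
\]
and $V_n$ is represented by $\hat V=(Dz_n)^+(z_n(b+\omega)-z_n(b))$. Taylor's formula and the $C^4$ bound on $z_n$ give $\|\hat V-\omega\|_{C^2}\le C\bar e_n^2$. The divergence with respect to Lebesgue measure on $\cP$ is
\begin{equation}\label{eq:div}
\dv V_n=\operatorname{tr}D\hat V+D\psi\,\hat V .
\end{equation}
Comparing these formulas and using \eqref{eq:chart}, we obtain
\begin{equation}\label{eq:J}
J_n=\dv V_n+O(\bar e_n^2),\qquad|DJ_n(x)v|\le C\bar e_n|v|_n .
\end{equation}

\paragraph{Step 4: almost orthogonality.}
Let $\chi$ be smooth, equal to $1$ on the $3\delta$-neighborhood of $\Lambda$, and compactly supported in its $4\delta$-neighborhood. Let $\chi_p$ be a similar cutoff for the point $p$. Set
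\[
W_n=\chi_p\prod_{k=0}^{n+1}(\chi\circ Z_k)\;V_n,\qquad g_n=\dv W_n .
\]
The field $W_n$ has compact support in $\Omega_{n+1}$, and we extend it by zero. On $E_\cP$ we have $g_n=\dv V_n$.

The bounds on $D^jz_k$ in \eqref{eq:chart} are summable over $k$. So the product of the cutoffs is uniformly bounded in $C^2$ in time-$n$ charts. Formula \eqref{eq:div}, applied to $W_n$, gives everywhere on $\cP$
\[
|W_n|_n+|g_n|\le C\bar e_n,\qquad|Dg_n(x)v|\le C\bar e_n|v|_n .
\]
For $m\le n$, integrate by parts and use the last inequality of \eqref{eq:chart}:
\[
\Bigl|\int_\cP g_mg_n\Bigr|=\Bigl|\int_\cP Dg_m\,W_n\Bigr|\le C\bar e_m\sup|W_n|_m\le C\,8^{m-n}\,\bar e_m\bar e_n .
\]
Summing over $m$ and $n$ yields
\begin{equation}\label{eq:L2}
\sup_n\int_\cP\Bigl(\sum_{k<n}g_k\Bigr)^2\le C\sum_k\bar e_k^2<\infty .
\end{equation}

\paragraph{Step 5: the Jacobian of $\pi_n$.}
Let $x\in E_\cP$. Put $x_n=x$ and $x_k=R_k(x_{k+1})$ for $k=n-1,\dots,0$. We show by backward induction that $d_k(x_k,x)\le2C_2\bar e_k$.

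Suppose that this holds at index $k+1$. A shortest $d_{k+1}$-path from $x$ to $x_{k+1}$ lies in the time-$(k+1)$ chart at $x$. By \eqref{eq:chart}, its $d_j$-length is $O(e_*)$ for every $j\le k+1$. The path therefore lies in $\Omega_{k+1}$, and $x_k$ is well defined. Its $d_k$-length is at most $\frac14\cdot2C_2\bar e_{k+1}\le C_2\bar e_k$. Adding $d_k(x_k,x_{k+1})\le C_2\bar e_k$ completes the induction.

By \eqref{eq:R}, $\pi_n=R_0\circ\dots\circ R_{n-1}$ near every point of $E_\cP$. In particular $\pi_n$ is injective on $E_\cP$. Applying \eqref{eq:J} along the same paths gives $J_k(x_{k+1})=g_k(x)+O(\bar e_k^2)$. Thus, uniformly in $n$ and $x\in E_\cP$,
\[
\log|\det D\pi_n(x)|=\sum_{k<n}J_k(x_{k+1})=\sum_{k<n}g_k(x)+O(1).
\]
By \eqref{eq:L2} and Chebyshev's inequality, the subset of $E_\cP$ where $|\det D\pi_n|<e^{-M}$ has measure at most $C_3/M^2$, with $C_3$ independent of $n$ and $M$. For an open set $\mathcal U\subset\cP$, the change of variables formula then gives
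\[
\Leb\{x\in E_\cP:\pi_n(x)\in\mathcal U\}\le e^M\Leb(\mathcal U)+C_3/M^2 .
\]
Since $\pi_n\to\pi$ and $\mathcal U$ is open, Fatou's lemma gives the same bound for $\pi$. Cover a null set by open sets of vanishing measure, and then let $M\to\infty$. This proves (ii). \qed

\subsection{Proof of Proposition~\ref{prop:ex}}\label{app:ex}

\paragraph{The loss.}
Let $W_i=a_ib_i$ for $i=1,2,3$. Put $G(y)=2\lambda\varepsilon-y$ and $f=\frac12\sum_iG(W_i)^2$. For $x>0$ define $S(x^2)=(G(x^2)/\lambda-\varepsilon)^2/x^2$. Choose a compact interval $I\subset(0,\infty)$ so close to $0$ that, on $I$,
\[
G(x^2)>\max(\lambda\varepsilon,2x^2),\qquad S(x^2)>G(x^2)^2 .
\]
Let $\theta_1,\theta_2,\theta_3$ be smooth functions of $W$, to be chosen, and let $\iota\ge0$ be small. The matrix $\diag\bigl(S(W_i)+\iota\theta_i(W)-G(W_i)^2\bigr)$ is positive definite near $\{W:\sqrt{W_i}\in I\text{ for all }i\}$. Extend it to a Riemannian metric on $\R^3$. By Nash's theorem \cite{nash}, this metric equals $D\Theta^\top D\Theta$ for a smooth map $\Theta:\R^3\to\R^k$. Take
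\[
\cL=f+\zeta^\top\Theta(W),\qquad\zeta\text{ uniform on }\{-1,1\}^k .
\]
In this region $\partial_{a_i}f=-b_iG(W_i)$ and $q_{a_i}=b_i^2(S(W_i)+\iota\theta_i(W))$, and symmetrically for $b_i$.

\paragraph{The case $\iota=0$.}
The modules decouple. Each has the curve of equilibria
\[
a=b=x,\qquad m_a=m_b=-xG,\qquad\sqrt{v_a}=\sqrt{v_b}=G/\lambda-\varepsilon,\qquad x\in I,
\]
where $G=G(x^2)$. At these points, the derivatives of $-m/(\sqrt v+\varepsilon)$ in $m$ and $v$ are $-\lambda/G$ and $c(x)=-x\lambda^2/(2G(G/\lambda-\varepsilon))\ne0$.

The linearization splits into parts that are symmetric and antisymmetric under $a\leftrightarrow b$. Eliminating $m$ and $v$ shows that, in each part, an eigenvalue $\varsigma$ with $\operatorname{Re}\varsigma\ge0$ satisfies
\[
\varsigma+\lambda-\frac{k_1\alpha}{\varsigma+\alpha}-\frac{k_2\beta}{\varsigma+\beta}=0 .
\]
In the antisymmetric part, $k_1=-\lambda$ and $k_2=\lambda(1-\lambda\varepsilon/G)\in(0,\lambda)$. The left side has real part at least $\lambda-k_2>0$, so there is no such eigenvalue.

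In the symmetric part, $k_1=\lambda(1-2x^2/G)>0$ and $k_2=2\lambda x^2/G>0$. Since $k_1+k_2=\lambda$, the equation becomes
\[
\varsigma\Bigl(1+\frac{k_1}{\varsigma+\alpha}+\frac{k_2}{\varsigma+\beta}\Bigr)=0 .
\]
The bracket has positive real part, so the only solution is the simple eigenvalue $0$. Thus $I^3$ parametrizes a manifold of equilibria whose transverse eigenvalues all have negative real part.

\paragraph{The case of small $\iota>0$.}
By Fenichel's theorem \cite[Theorem 9.1]{fen}, such a manifold persists as a locally invariant, exponentially attracting manifold. On it, $F/\iota$ converges in $C^1$, as $\iota\to0$, to the projection of $\partial_\iota F$ onto the tangent space along the transverse eigenspaces. The left null vector of the symmetric part is $(1,-\lambda/(G\alpha),c/\beta)$. So the limiting field is
\[
\dot x_i=\frac{c(x_i)\,x_i^2}{1+k_1/\alpha+k_2/\beta}\ \theta_i(x_1^2,x_2^2,x_3^2),
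\]
with $k_1,k_2$ taken from the symmetric part at $x_i$. The coefficient never vanishes. Hence any smooth vector field on $I^3$ arises for a suitable choice of the $\theta_i$.

Choose a field with a hyperbolic strange attractor in the interior of $I^3$, such as a suspended Plykin attractor \cite{kh,kuz}. We can arrange that $x_1^4$ has different means on two of its periodic orbits. If necessary, apply a diffeomorphism that pushes a short arc of one orbit in the $x_1$ direction and fixes the other orbit.

Hyperbolic attractors and their periodic orbits persist under $C^1$-small perturbations \cite{kh}, and the transverse directions are uniformly contracted. So for small $\iota>0$, the field \eqref{eq:F} has a strange attractor $\Lambda$. On it, $h=a_1^2b_1^2=x_1^4+O(\iota)$ still has different means on two periodic orbits. Lemma~\ref{lem:known}(iii) gives $\sigma_\Lambda(h)>0$. For the second example, start from a field with an attracting hyperbolic cycle on which $x_1$ is not constant.

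\paragraph{The probability of $A_\Lambda$.}
Let $z_1$ have a density on the trapping neighborhood $V$ of Step 3 in Appendix~\ref{app:main}. The sample space is finite. So for small $\gamma_0$, the bounds in (S2) hold for all $t$ with a constant $L$. The proof of Lemma~\ref{lem:block} then applies to every block, with constants independent of $\gamma_0$, and gives $\E\sum_ke_k^2\le C\gamma_0^2$. With probability tending to $1$, all the $e_k$ are small enough that every block map sends $V$ into $V$. On this event $A_\Lambda$ holds almost surely. \qed

\section{Proofs for Some Technical Lemmas}\label{app:tech}

\subsection{Proof of Lemma~\ref{lem:ac}}

First let $Y$ have a density $\varrho$ with respect to $\mu_\Lambda$. We follow Eagleson \cite{eag}. Let $G_\tau(Y)$ be a bounded Lipschitz functional of the path in \eqref{eq:wip}. For bounded $s$, we have $G_\tau\circ\varphi_s-G_\tau\to0$ uniformly. So $\int G_\tau\varrho\,d\mu_\Lambda$ changes by $o(1)$ when $\varrho$ is replaced by $\ell^{-1}\int_0^\ell\varrho\circ\varphi_{-s}\,ds$. By ergodicity, this average tends to $1$ in $L^1(\mu_\Lambda)$ as $\ell\to\infty$. Hence \eqref{eq:wip} holds for $Y$.

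Now let $Y$ have a Lebesgue density. Conditioning on a countable partition, we may assume that $\varphi_{s_0}Y$ lies in a fixed local product box, for a fixed $s_0$. Draw $Y'$ from the conditional measure of $\mu_\Lambda$ on the local weak stable manifold of $\varphi_{s_0}Y$. By Lemma~\ref{lem:known}(ii), the law of $Y'$ is absolutely continuous with respect to $\mu_\Lambda$. After a bounded time shift, the two orbits approach each other exponentially. Their integrals of $h_0$ thus differ by a bounded amount, and \eqref{eq:wip} passes from $Y'$ to $Y$. \qed

\subsection{Proof of Lemma~\ref{lem:poisson}}

The iterates of a smooth contraction converge to its fixed point geometrically in every $C^j$ norm. This follows from the chain rule induction used for $b_k$ in the proof of Lemma~\ref{lem:shadow}. Near a sink, $u=\int_0^\infty h_0\circ\varphi_s\,ds$ is therefore smooth, and it solves $\cD u=h_0$.

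For a cycle, take a small transversal section with return map $P$ and return time $\ell$. In a suitable norm, $P$ is a contraction. The function $\tilde h(y)=\int_0^{\ell(y)}h_0(\varphi_sy)\,ds$ vanishes at the fixed point of $P$. So $\tilde u=\sum_{n\ge0}\tilde h\circ P^n$ is smooth and satisfies $\tilde u=\tilde h+\tilde u\circ P$. For $z$ near $\Lambda$, let $r$ be a time at which its orbit meets the section, and put
\[
u(z)=\int_0^rh_0(\varphi_sz)\,ds+\tilde u(\varphi_rz).
\]
By the identity for $\tilde u$, this does not depend on the choice of $r$. Since $r$ can be chosen smoothly near each point, $u$ is smooth, and $\cD u=h_0$. In both cases, subtract $\mu_\Lambda(u)$. \qed

\end{document}
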